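# Efficient Hierarchies Admit a Free Lunch Exactly When Collision-Resistant Hashing Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, Ben-David and Srebro showed that every infinite hypothesis class with finite complexity sublevels has a domain hierarchy along which identification is arbitrarily slow. We ask how far this no-free-lunch theorem extends to hierarchies produced with bounded resources. If a hierarchy may inspect $q(n)$ hypotheses at step $n$, the theorem holds exactly when $\sum_n q(n)^2 2^{-n}$ diverges. For polynomial-time hierarchies, with all randomness public, the answer is cryptographic. If collision-resistant hashing exists, a single polynomial-time class with $2^s$ hypotheses of complexity $s$ is identified from $s^{1+\varepsilon}$ points along every such hierarchy. Otherwise, every such class needs exponentially many points, infinitely often, along some polynomial-time hierarchy.

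## 1 Introduction

Occam's razor says that a target with an $s$-bit description can be learned to fixed accuracy from $O(s)$ independent examples, whatever their distribution (Blumer et al., 1987). Length generalization asks for more: the observed examples should determine the target on all inputs (Chen et al., 2025).

Yang et al. (2026) study this requirement when the observed region grows along an arbitrary hierarchy, and they rule out any analogue of Occam's razor. For every infinite class with finite complexity sublevels and every rate $B$, they construct one hierarchy that needs more than $B(s)$ points to identify the targets of complexity at most $s$, for all large $s$.

Their construction repeatedly uses the pigeonhole principle to find new hypotheses that agree on everything revealed so far. A curriculum or data pipeline cannot usually afford such a search. The question of this paper is whether the theorem can be strengthened so that the bad hierarchy is feasible to produce.

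The answer depends on how the hierarchy accesses the class. If it can only inspect hypotheses, there is an exact threshold near $2^{n/2}$ inspections at step $n$. Above it, the full no-free-lunch theorem holds. Below it, a random class is identified from $2s+O(\log s)$ points (Theorem 1).

A polynomial-time hierarchy may instead know the program that evaluates the class, read all its random choices, and run for longer than that program. Our main result shows that a class can withstand all such hierarchies if and only if collision-resistant hashing exists (Theorem 2). The resulting bound is $s^{1+\varepsilon}$, and its exponent does not depend on the running time of the hierarchy. Subexponentially secure hashing gives $(2+o(1))s$, while counting shows that $s$ points are necessary.

Although the assumption is computational, the conclusion is information-theoretic. Collision resistance says that certain pairs are hard to find, whereas identification requires that no unseparated pair exist. We connect the two by designing the class so that every unseparated pair of equally long descriptions can be computed from the training inputs.

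**Organization.** Section 2 defines the two models. Sections 3 and 4 give their characterizations and discuss earlier work. Section 5 treats linear rates and efficient learners. Full proofs are in the appendices.

## 2 Resource-Bounded Hierarchies

### 2.1 Setup

Let $\Omega=\{0,1\}^+$, listed in length-lexicographic order as $x_1,x_2,\dots$. A *hierarchy* $\bar{\mathcal X}$ is given by an enumeration $z_1,z_2,\dots$ of $\Omega$ without repetition, with levels $\mathcal X_n=\{z_1,\dots,z_n\}$. Merging consecutive levels only reduces the number needed, so our upper bounds also cover coarser hierarchies. Logarithms are binary.

A class is a family of functions $h_w:\Omega\to\{0,1\}$ indexed by *descriptions* $w\in\{0,1\}^+$. Its sublevels are $\mathcal H_{\le s}=\{h_w:|w|\le s\}$. The class is *full* if, for all large $s$, the $2^s$ descriptions of length $s$ denote distinct functions.

**Definition 1 (Sublevel domain complexity; Yang et al.).** $N^{\bar{\mathcal X}}(s)$ is the least $n\ge1$ such that any two distinct functions in $\mathcal H_{\le s}$ differ somewhere on $\mathcal X_n$.

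This is the earliest level by which one learner can identify all targets in $\mathcal H_{\le s}$. Since $n$ points have $2^n$ labelings, a full class satisfies $N^{\bar{\mathcal X}}(s)\ge s$ for all large $s$.

### 2.2 Levels of Access

The first model limits only the information available to the hierarchy.

**Definition 2 (Bounded generator).** Let $q:\mathbb N_{\ge0}\to\mathbb N_{\ge0}$. At step $n\ge0$, a *$q$-bounded generator* has listed $z_1,\dots,z_n$. It adaptively inspects at most $q(n)$ descriptions $w$, receiving the entire function $h_w$ each time, and then lists a new point $z_{n+1}$. It may use private randomness and any measurable decision rule.

The second model limits only time. All machines can read one uniformly random infinite string $\rho$ on a read-only tape. In $T$ steps a machine sees at most the first $T$ bits.

**Definition 3 (Efficient classes and hierarchies).** A class is *efficient* if a deterministic machine reading $\rho$ computes $h_w(x)$ in time polynomial in $|w|+|x|$, and the class is full almost surely. Given $\rho$, a hierarchy is *efficient* if some deterministic machine reading $\rho$ prints it, finishing $z_n$ within $an^a$ steps for some integer $a\ge1$ and all $n$.

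Both machines may use $\rho$ for random choices. The class has no secrets, and the hierarchy is chosen after the class.

**Definition 4 (Collision-resistant hashing).** This is a polynomial-time family of functions $\mathrm{Hash}_\kappa:\{0,1\}^*\to\{0,1\}^\kappa$, keyed by uniform strings of length polynomial in $\kappa$. Every probabilistic polynomial-time algorithm, given $1^\kappa$ and the key, must find two distinct inputs with the same hash only with negligible probability, that is, $\kappa^{-\omega(1)}$.

This is the usual public-coin notion, with security against uniform algorithms.

## 3 Exact Threshold for Bounded Generators

**Theorem 1 (Inspection threshold).**

1. *Suppose $\sum_n q(n)^2 2^{-n}=\infty$. For every nondecreasing $B:\mathbb N\to\mathbb N$, there is a $q$-bounded generator that, on every full class, almost surely produces a hierarchy with $N^{\bar{\mathcal X}}(s)>B(s)$ for all large $s$.*
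2. *Suppose $\sum_n q(n)^2 2^{-n}<\infty$. For every countable family of $q$-bounded generators, there is a full class on which, almost surely, every hierarchy they produce satisfies*
$$N^{\bar{\mathcal X}}(s)\le 2s+\lceil 2\log s\rceil\qquad\text{for all large }s.$$

*Proof sketch.* Every fixed pair is eventually separated, so a bad hierarchy needs infinitely many pairs. A pair discovered at step $n$ must agree on the $n$ points already listed. Birthday search finds one with probability of order $\min\{1,q(n)^22^{-n}\}$. If the series diverges, this search can replace the pigeonhole step of Yang et al. If it converges, a generator finds only finitely many such pairs in a random class, and a union bound handles the uninspected hypotheses. ∎

Thus $2^{n/2}/\sqrt n$ inspections per step permit arbitrary delay. With $2^{n/2}/n$ inspections, a generator cannot always force even $3s$ points.

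## 4 Exact Characterization for Efficient Hierarchies

The random class in Theorem 1 has no efficient evaluator. The main theorem determines when an efficient class can play its role.

**Theorem 2 (Free lunch ⇔ collision resistance).** *The following are equivalent.*

1. *Collision-resistant hashing exists.*
2. *For every $\varepsilon>0$, there is an efficient class such that, almost surely, every efficient hierarchy satisfies $N^{\bar{\mathcal X}}(s)\le s^{1+\varepsilon}$ for all large $s$.*
3. *There are an efficient class and an integer $k\ge1$ such that, almost surely, every efficient hierarchy satisfies $N^{\bar{\mathcal X}}(s)\le 2^{s^k}$ for all large $s$.*

In particular, an exponential guarantee for one class implies a near-linear guarantee for another. The threshold for "large $s$" must depend on the hierarchy, because a machine can hard-code any finite initial segment.

Statement 2 clearly implies statement 3. The other two implications are described next.

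### 4.1 From Hashing to Identification

The construction uses the following lemma. We identify $\{0,1\}^s$ with $\mathbb F=\mathbb F_{2^s}$.

**Lemma 3 (Listing pairs from a subspace).** *Let $D$ be even and let $e(w)=(w,w^2,\dots,w^D)\in\mathbb F^D$. Given a basis of an $\mathbb F_2$-subspace $K\subseteq\mathbb F^D$ of dimension at most $D/2-1$, one can list all pairs $w\ne w'$ with $e(w)-e(w')\in K$ in time polynomial in $s$ and $D$.*

*Proof sketch of Theorem 2, 1 ⇒ 2.* A hypothesis of length $s$ simulates the first $\log s$ machines for $\sqrt s$ steps. Call the points they print *anchors*. On anchors, its labels reveal a short hash of its description and random tags that distinguish description lengths. On every other point, its label is a random linear function of $e(w)$.

An efficient hierarchy begins with $s^{\Omega(1)}$ anchors, printed before it can read the hash key for length $s$. Two descriptions of length $s$ that agree on those anchors therefore collide under the hash.

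Anchors are few, so the hierarchy soon prints many other points. These confine $e(w)-e(w')$ to a subspace of small dimension. Lemma 3 then finds every unseparated pair. If such a pair existed with non-negligible probability, we could find a collision. ∎

### 4.2 From Identification to Hashing

**Proposition 4 (Efficient no free lunch).** *Suppose collision-resistant hashing does not exist. For every efficient class and every $k\ge1$, some machine prints an efficient hierarchy that almost surely satisfies $N^{\bar{\mathcal X}}(s)>2^{s^k}$ for infinitely many $s$.*

*Proof sketch.* Compress a description of length $4r$ to its labels on the first $r$ strings and on $r$ random long strings. A collision gives two hypotheses that agree on the first $r$ strings. By an Occam bound, they also agree on a constant fraction of the long strings. Rejection sampling then supplies exponentially many further points of agreement. ∎

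**Existing Results.** Yang et al. show that undecidable equivalence of descriptions precludes computable rates along computable hierarchies. Their no-free-lunch results impose no resource bound on the hierarchy.

Efficiently generated data also appear in samplable PAC learning (Blum et al., 1993). Blanc et al. (2025) separate that model from standard PAC learning and give online analogues. Their statistical separation uses hypotheses of exponential circuit complexity and a learner whose sample size grows with the sampler's size. Their separation for efficiently computable classes assumes explicit evasive sets. Theorem 2 concerns exact identification, has one exponent for all efficient hierarchies, and uses a standard assumption that is also necessary.

**Comparison with Codes for Bounded Channels.** Combining list decoding with a cryptographic check is due to Micali et al. (2005). Grossman et al. (2020) and Silbak and Wichs (2025) study versions with public randomness, and the latter also derive collision resistance from their self-seeded codes. These guarantees concern messages that an efficient adversary can produce. Here all pairs must be separated, including pairs the hierarchy never names. There is consequently no received word to decode, and Lemma 3 recovers both members of a pair without labels.

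The map $e$ is the BCH parity-check map. Our kernel estimate is the standard counting argument for erasure list decoding of linear codes (see Guruswami, 2003).

## 5 Extended Discussions

### 5.1 Linear Rates

Call hashing *subexponentially secure* if, for some $\beta>0$, every randomized algorithm running in time $2^{\kappa^\beta}$ finds a collision with probability at most $2^{-\kappa^\beta}$ for all large $\kappa$.

**Proposition 5 (Linear domain complexity).** *If subexponentially secure hashing exists, there is an efficient class such that, almost surely, every efficient hierarchy satisfies*
$$s\le N^{\bar{\mathcal X}}(s)\le(2+o(1))s\qquad\text{for all large }s.$$

For this class, every efficient hierarchy is within a factor $2+o(1)$ of the best possible hierarchy. By the theorem of Yang et al., unrestricted hierarchies can still make the same class arbitrarily slow.

### 5.2 Efficient Learners

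Domain complexity places no limit on the learner's computation. For our main construction, polynomial time suffices.

**Proposition 6 (Efficient recovery).** *The class in statement 2 of Theorem 2 can be chosen to have a polynomial-time learner, reading $\rho$, with the following property. Almost surely, for every efficient hierarchy and every sufficiently long $w$, the learner outputs $w$ from $h_w|_{\mathcal X_n}$ whenever $n\ge|w|^{1+\varepsilon}$.*

## 6 Conclusion

Making identification arbitrarily slow requires a hierarchy to keep finding collisions on the points it has already revealed. With inspection access, the cost of doing so is exactly the birthday threshold. With polynomial time and public randomness, exponential delay can be forced on every efficient class exactly when collision-resistant hashing does not exist.

## A Auxiliary Definitions and Facts

Write $\mathrm{Eq}(f,g)=\{x:f(x)=g(x)\}$. We use three standard results.

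- **Finite fields.** The field $\mathbb F_{2^n}$ can be constructed deterministically in time polynomial in $n$ (Shoup, 1990). The roots of a nonzero polynomial over it can be found deterministically in time polynomial in $n$ and the degree (Berlekamp, 1970).
- **Domain extension.** The Merkle–Damgård construction turns a function $\{0,1\}^{4r}\to\{0,1\}^{2r}$ into one from $\{0,1\}^*$ to $\{0,1\}^{2r}$. Any collision of the latter yields a collision of the former in polynomial time (Damgård, 1989).
- **Direct product.** Consider a search problem with uniform instances of length $\mathrm{poly}(r)$ and solutions checkable in polynomial time. Suppose every probabilistic polynomial-time algorithm fails with probability at least $1/r$ for all large $r$. Then every such algorithm solves all of $r^2$ independent instances only with negligible probability (Yao, 1982; Canetti et al., 2005).

The next two lemmas are routine consequences of the definitions and these facts. For the second, see also Canetti et al. (2007).

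**Lemma 7 (Change of parameter).** *Let Hash be collision resistant. Let $\kappa(s)$ be computable in time $\mathrm{poly}(s)$, with $s^\eta\le\kappa(s)\le s$ for some $\eta>0$ and all large $s$. A probabilistic polynomial-time algorithm given $1^s$ and a uniform key for $\mathrm{Hash}_{\kappa(s)}$ finds a collision with probability negligible in $s$.*

*Proof.* Given a key at parameter $\kappa$, guess $s\le\kappa^{\lceil1/\eta\rceil}$ and run the algorithm if $\kappa(s)=\kappa$. This takes polynomial time and loses a polynomial factor in success probability. A function negligible in $\kappa(s)$ is negligible in $s$. ∎

**Lemma 8 (Amplification).** *Suppose collision-resistant hashing does not exist. Let $C_r:\{0,1\}^{4r}\to\{0,1\}^{2r}$ be a polynomial-time family with uniform keys of polynomial length. Then some probabilistic polynomial-time algorithm finds a collision of $C_r$ with probability at least $1-1/r$ for infinitely many $r$.*

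*Proof.* Suppose not. Extend the domain of $C_r$ and concatenate $r^2$ independently keyed copies. A collision of the result gives a collision of every copy, so it can be found only with negligible probability. For output length $\kappa$, take $r=\lfloor(\kappa/2)^{1/3}\rfloor$ and pad with zeros. Each $r$ corresponds to polynomially many $\kappa$, which a reduction can guess. This family satisfies Definition 4, a contradiction. ∎

## B Proof of the Inspection Threshold

**Proof of Theorem 1, part 1.** We follow the chain-of-pairs construction of Yang et al., with a different search step.

*Step 1: the generator.* Maintain an integer $S$ and an infinite set $R$ containing all listed points. Initially $S=0$ and $R=\Omega$.

At a search step $n$, let $y$ be the first unlisted string and put $\sigma=S+n+4$. Inspect
$$b_n=\min\{q(n),\lfloor2^{n/2}\rfloor\}$$
independent uniform descriptions of length $\sigma$. The search succeeds if two of them denote distinct functions $f,g$ that agree on $\mathcal X_n\cup\{y\}$ and on infinitely many points of $R$.

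On failure, list a new point of $R$ and search again. On success, list new points of $R\cap\mathrm{Eq}(f,g)$ until at least $B(\sigma)$ points have been listed in total. Then list $y$ if it is still missing, set $S=\sigma$ and $R=\mathrm{Eq}(f,g)$, and resume searching. The new $R$ is infinite and contains all listed points.

*Step 2: infinitely many searches succeed.* Fix the history before a search step. The descriptions of length $\sigma$ give each point one of finitely many label vectors. Choose $x^*\in R$ whose vector occurs infinitely often in $R$. Two of these hypotheses that agree at $x^*$ agree on infinitely many points of $R$.

There are at most $2^{n+2}$ labelings of $\mathcal X_n\cup\{y,x^*\}$. The probability of a repeat among independent samples is smallest for the uniform distribution, by Maclaurin's inequality. Hence two samples have the same labeling with probability at least
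$$1-\exp\Big(-\tbinom{b_n}{2}2^{-n-2}\Big)\ge\tbinom{b_n}{2}2^{-n-3}.$$
A description is repeated with probability at most $\binom{b_n}{2}2^{-n-4}$. For large $n$, fullness therefore gives success probability at least $p_n=\binom{b_n}{2}2^{-n-4}$, whatever the history.

The assumption on $q$ implies $\sum_n p_n=\infty$. The probability of failing at every step from $n_0$ onward is thus zero for each $n_0$. So almost surely infinitely many searches succeed.

*Step 3: the delay.* Each success lists the first missing string, so the output exhausts $\Omega$. Let $S_1<S_2<\cdots$ be the successive positive values of $S$. The $j$th pair belongs to $\mathcal H_{\le S_j}$ and agrees on the first $B(S_{j+1})$ points. For $S_j\le s\le S_{j+1}$, it follows that $N^{\bar{\mathcal X}}(s)>B(S_{j+1})\ge B(s)$. ∎

**Proof of Theorem 1, part 2.** Choose all bits $h_w(x)$ independently and uniformly. Almost surely the functions are distinct. Fix a generator. Conditional on its coins and its history, the uninspected functions remain independent and uniform.

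Call a pair of inspected descriptions *lucky* if the later one was first inspected at step $n$ and their functions agree on $\mathcal X_n$. Put $a_n=q(n)2^{-n/2}$. By Cauchy–Schwarz, the expected number of lucky pairs is at most
$$\sum_n q(n)2^{-n}\sum_{j\le n}q(j)=\sum_{i\ge0}2^{-i/2}\sum_{n\ge i}a_na_{n-i}\le4\sum_na_n^2<\infty.$$
So almost surely there are finitely many.

Let $m=2s+\lceil2\log s\rceil$ and condition on the history when $z_m$ is listed. A pair with an uninspected member agrees on $\mathcal X_m$ with probability $2^{-m}$. The probability that this happens for some pair of descriptions of length at most $s$ is at most $2^{2s+1-m}\le2/s^2$. By Borel–Cantelli, it happens for only finitely many $s$.

Any other pair agreeing on $\mathcal X_m$ is lucky. If the output exhausts $\Omega$, all lucky pairs are separated once $m$ is large. This proves the bound almost surely over the class and the coins. A countable intersection and Fubini's theorem give one class for all the generators. ∎

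## C Proofs for the Construction

**Proof of Lemma 3.** Consider the $\mathbb F$-vector space
$$U=\Big\{\sum_{j=1}^Du_jX^j:\ \sum_{j=1}^Du_jv_j=0\text{ for all }v\in K\Big\}.$$
It suffices to impose the condition on a basis of $K$, so $\dim_{\mathbb F}U\ge D/2+1$. Gaussian elimination gives at least $D/2+1$ monic members of $U$ with distinct degrees in $\{1,\dots,D\}$. Two of them, $u$ and $\tilde u$, have consecutive degrees $b$ and $b+1$.

Every pair to be listed satisfies $u(w)=u(w')$ and $\tilde u(w)=\tilde u(w')$. If $b=1$, there is no such pair. Otherwise every such pair is a common zero of the symmetric polynomials
$$P=\frac{u(X)-u(Y)}{X-Y},\qquad Q=\frac{\tilde u(X)-\tilde u(Y)}{X-Y}.$$
Their homogeneous parts of highest degree are
$$P_0=\sum_{i+j=b-1}X^iY^j,\qquad Q_0=XP_0+Y^b.$$
These are coprime, because a common factor divides $Y^b$ and $Y\nmid P_0$. The highest-degree part of a common factor of $P$ and $Q$ divides both $P_0$ and $Q_0$. Hence $P$ and $Q$ are coprime.

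The resultant $\mathrm{Res}_Y(P,Q)\in\mathbb F[X]$ is therefore nonzero. It has degree at most $b(b-1)\le D^2$ and is computable in polynomial time. It vanishes at $w$ and, by symmetry, at $w'$. Find its roots and test each pair of them by linear algebra. ∎

**Lemma 9 (Small kernels).** *Let $\varphi:\{0,1\}^\lambda\to\mathbb F_2^L$ have independent uniform values at any $t$ distinct arguments. Except with probability at most $2^{\lambda t-(d+1)(t-L)}$, every choice of distinct $p_1,\dots,p_t$ satisfies*
$$\dim\{v\in\mathbb F_2^L:\langle\varphi(p_i),v\rangle=0\text{ for all }i\}\le d.$$

*Proof.* There are at most $2^{\lambda t}$ choices of arguments and $2^{L(d+1)}$ choices of $d+1$ linearly independent vectors. For each choice, all the inner products vanish with probability $2^{-t(d+1)}$. ∎

**Proof of Theorem 2, 1 ⇒ 2.** We may assume that $\varepsilon\in(0,1)$ is rational. For description length $s$, set
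$$\lambda=\lceil s^{\varepsilon/2}\rceil,\quad d=2\lambda,\quad D=2d+4,\quad L=sD,\quad t=2L,\quad m(s)=t+\lceil\sqrt s\log s\rceil.$$
Then $m(s)=O(s^{1+\varepsilon/2})$. Regard the map $e$ of Lemma 3 as taking values in $\mathbb F_2^L$.

*The class.* Fix an effective enumeration of machines. Let $A_s$, the set of *anchors*, consist of the strings printed within $\lfloor\sqrt s\rfloor$ steps by the first $\lfloor\log s\rfloor$ machines reading $\rho$. These sets increase with $s$, and $|A_s|\le\sqrt s\log s$.

Divide $\rho$ into consecutive nonempty blocks $\rho_1,\rho_2,\dots$ of predetermined polynomial lengths. Disjoint parts of $\rho_s$ specify the following objects.

- A key for $\mathrm{Hash}_\lambda$. Call the resulting function $\pi_s$.
- A uniform polynomial of degree less than $t$ over $\mathbb F_{2^L}$. Evaluating it on zero-padded arguments gives a map $\varphi_s:\{0,1\}^\lambda\to\mathbb F_2^L$ as in Lemma 9.
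- A key for $\mathrm{Hash}_{2^j}$ for each $0\le j\le J$, where $J=\lfloor\log s\rfloor$.
- Independent *roles* for the anchors, assigned in length-lexicographic order.

With probability $1/2$, an anchor is a *tag* and receives a uniform bit. Otherwise it draws $j$, with probability $2^{-j-1}$ for $j<J$ and the remaining mass on $J$. It then receives the role $(2^j,i)$ for a uniform $i\in\{1,\dots,2^j\}$. Each role $(\kappa,i)$ has probability at least $1/(4\kappa^2)$.

For $|w|=s$, define
$$h_w(x)=\begin{cases}\text{the bit of }x&\text{if }x\in A_s\text{ is a tag},\\ \text{bit }i\text{ of }\mathrm{Hash}_\kappa(w)&\text{if }x\in A_s\text{ has role }(\kappa,i),\\ \langle\varphi_s(\pi_s(x)),e(w)\rangle&\text{if }x\notin A_s.\end{cases}$$
This is computable in time polynomial in $s+|x|$. For $s\ge2$, the blocks $\rho_1,\dots,\rho_{s-1}$ contain the first $\lfloor\sqrt s\rfloor$ bits of $\rho$. They therefore determine $A_s$ and every hypothesis with a shorter description.

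*The hierarchy.* Fix a machine $G$ and an integer $a\ge1$. Let $V$ be the event that $G$ prints a hierarchy within the time bound $an^a$. Put $\delta=1/(3a)$ and $n_r=\lceil r^\delta\rceil$.

Let $O_r$ be the event that the first $n_r$ outputs of $G$ are distinct and appear within $\lfloor\sqrt r\rfloor$ steps. On this event, let $T_r$ be the set of those outputs. The blocks before $\rho_r$ determine $O_r$ and $T_r$. For large $r$, we have $V\subseteq O_r$, since $an_r^a=O(r^{1/3})$. Also $T_r\subseteq A_r$ on $O_r$ for large $r$.

Fix a large $s$ and write $n=n_s$ and $m=m(s)$. We show that, on $V$ and outside an event of negligible probability, $\mathcal X_m$ separates each description of length $s$ from every other description of length at most $s$. None of the estimates conditions on $V$.

*Step 1: tags separate different lengths.* Condition on $\rho_1,\dots,\rho_{s-1}$ with $O_s$ holding, and fix $w'$ with $|w'|\le n/4$. Each $x\in T_s$ is, independently with probability $1/4$, a length-$s$ tag whose bit differs from $h_{w'}(x)$. One such point separates $w'$ from all descriptions of length $s$. The probability of failure for some $w'$ is at most $2^{n/4+1}(3/4)^n$, which is negligible.

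Next let $n/4<r<s$, and condition on the blocks before $\rho_r$ with $O_r$ holding. Then $T_r\subseteq A_r\subseteq A_s$. The length-$r$ roles on $T_r$ are independent with the stated distribution. So are the length-$s$ roles, even given all blocks before $\rho_s$.

Each point of $T_r$ is thus, independently with probability $1/8$, a tag at both lengths with opposite bits. Such a point separates all descriptions of length $r$ from all those of length $s$. The total failure probability over $r$ is at most $s(7/8)^{(n/4)^\delta}$, which is negligible. On $V$, all the sets $T_r$ used here lie in $\mathcal X_m$.

*Step 2: the early points reveal a hash.* Let $\kappa$ be the largest power of two not exceeding $s^{\delta/3}$. Given the earlier blocks with $O_s$ holding, the probability that some role $(\kappa,i)$ is absent from $T_s$ is at most
$$\kappa\exp\big(-n/(4\kappa^2)\big)\le s\exp(-s^{\delta/3}/4).$$
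If none is absent, any two descriptions of length $s$ that agree on $T_s$ have the same value under $\mathrm{Hash}_\kappa$.

*Step 3: the other points leave a small kernel.* On $V$, the set $\mathcal X_m$ contains at least $t$ points outside $A_s$. Let $y_1,\dots,y_t$ be the first $t$ of them.

Given a uniform key for $\pi_s$, an algorithm can put it in its place in $\rho$, sample the other bits as needed, and run $G$ for $am^a$ steps. This takes polynomial time and reproduces the distribution of $\rho$. By Lemma 7, the probability that $V$ holds and two of the $y_i$ collide under $\pi_s$ is negligible.

Lemma 9 covers all choices of distinct arguments simultaneously, including choices that depend on $\varphi_s$. Its failure probability here is $2^{-L}$. So, outside a negligible event, the space
$$K=\{v:\langle\varphi_s(\pi_s(y_i)),v\rangle=0\text{ for }1\le i\le t\}$$
has dimension at most $d$.

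*Step 4: an unseparated pair yields a collision.* Consider the following algorithm. Given a uniform key for $\mathrm{Hash}_\kappa$, put it in its place in $\rho_s$ and simulate $G$ as above. Compute $K$. If $\dim K\le d$, apply Lemma 3 and output any listed pair that collides under $\mathrm{Hash}_\kappa$. By Lemma 7, this algorithm succeeds with negligible probability.

Suppose $V$ holds and none of the failures in Steps 2 and 3 occurs. If distinct $w,w'$ of length $s$ agree on $\mathcal X_m$, then $e(w)-e(w')\in K$, so the pair is listed. By Step 2 it is a collision, and the algorithm succeeds. The probability that $V$ holds and such a pair exists is therefore negligible.

*Step 5: all lengths and all hierarchies.* Apply Borel–Cantelli and intersect over the countably many $(G,a)$. Almost surely, every efficient hierarchy has an $s_0$ such that, for all $s\ge s_0$:

- $\dim K\le d$;
- $\mathcal X_{m(s)}$ separates each description of length $s$ from every other description of length at most $s$.

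The finitely many distinct functions with descriptions shorter than $s_0$ are separated at some finite level. Hence, for all large $s$,
$$N^{\bar{\mathcal X}}(s)\le\max_{r\le s}m(r)\le s^{1+\varepsilon}.$$
Applying the separation statement to the length-lexicographic hierarchy shows that the class is almost surely full. ∎

## D Proof of the Efficient No-Free-Lunch Result

Proposition 4 gives the implication 3 ⇒ 1 and completes Theorem 2.

**Proof of Proposition 4.**

*Step 1: a compression function.* For $r\ge1$, put $s=4r$ and $\ell=s^k+12$. Let the polynomial $p(r)$ bound the evaluator's time on descriptions of length $s$ and inputs of length at most $\ell$. The first $p(r)$ bits of $\rho$ determine all these labels. Read the next $r\ell$ bits as strings $y_1,\dots,y_r\in\{0,1\}^\ell$. With these $p(r)+r\ell$ bits as its key, define
$$C_r(w)=\big(h_w(x_1),\dots,h_w(x_r),h_w(y_1),\dots,h_w(y_r)\big),\qquad w\in\{0,1\}^{4r}.$$

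Let *trial $r$* run the collision finder of Lemma 8 on this key, using the next polynomial-length block of $\rho$ as coins. The outcome is a function of $\rho$, defined whether or not the hierarchy performs the trial. By the reverse Fatou lemma,
$$\Pr[\text{infinitely many trials succeed}]\ge\limsup_r\Pr[\text{trial }r\text{ succeeds}]=1.$$

*Step 2: the hierarchy.* Begin by printing $x_1$. When the printed set is $\{x_1,\dots,x_r\}$, perform trial $r$. If it fails, print $x_{r+1}$ and continue.

If it returns a collision $w\ne w'$, start *episode $r$*. Read the subsequent bits of $\rho$ as a sequence of $\ell$-bit strings. Print each string that is new and belongs to $\mathrm{Eq}(h_w,h_{w'})$. The episode *completes* once it has printed $2^{s^k}$ strings. It *aborts* if, having printed $i$ strings, it rejects $r+i$ consecutive draws. In either case, print all remaining strings of length at most $\ell$ in order, and only then resume the trials.

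For every $\rho$, this procedure enumerates $\Omega$. When $n$ points have been printed, the current $r$ is at most $n$. The next point requires at most one trial, at most $n$ draws, and a search among $x_1,\dots,x_{n+1}$. Only polynomially many bits of $\rho$ have been read. Thus the hierarchy is efficient.

*Step 3: almost all episodes complete.* Condition on the first $p(r)$ bits. A pair that agrees on less than a $2^{-9}$ fraction of $\{0,1\}^\ell$ agrees on all the $y_i$ with probability at most $2^{-9r}$. There are at most $2^{8r}$ pairs. So, except with probability $2^{-r}$, every collision of $C_r$ has agreement fraction at least $2^{-9}$.

During the episode, the printed points occupy at most an $(r+2^{s^k})2^{-\ell}\le2^{-11}$ fraction of $\{0,1\}^\ell$. Each draw is then accepted with conditional probability at least $2^{-10}$. Like the trial, the episode is a function of $\rho$, defined whether or not it is performed. The probability that trial $r$ succeeds and its episode aborts is at most
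$$2^{-r}+\sum_{i\ge0}(1-2^{-10})^{r+i}.$$
This is summable in $r$, so almost surely only finitely many episodes abort.

*Step 4: the lower bound.* If the hierarchy ran only finitely many episodes, it would perform and fail every sufficiently late trial. By Step 1 this has probability zero. Almost surely, then, infinitely many episodes are performed and complete.

In each sufficiently late one, fullness gives $h_w\ne h_{w'}$. These two members of $\mathcal H_{\le s}$ agree on the first $r+2^{s^k}$ points. Hence $N^{\bar{\mathcal X}}(s)>2^{s^k}$. ∎

## E Proofs for the Extensions

**Proof of Proposition 5.** Let $c=\lceil2/\beta\rceil$. For large $s$, use the construction of Appendix C with
$$e(w)=(w,w^3),\quad L=2s,\quad\lambda=\lceil\log s\rceil^c,\quad t=L+\Big\lceil\frac{s}{\log s}\Big\rceil,\quad d=\Big\lceil\frac{\lambda t+s}{t-L}\Big\rceil.$$
Keep the original parameters for the finitely many smaller $s$. Now $m(s)=(2+o(1))s$ and $d=O(\log^{c+1}s)$. Steps 1 and 2 are unchanged.

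In Step 3, Lemma 9 fails with probability at most $2^{-s}$. The collision finder for $\pi_s$ guesses $s\le2^{\lambda^{1/c}}$ and runs in time $2^{O(\lambda^{1/c})}$, which is eventually below $2^{\lambda^\beta}$. The collision probability at length $s$ is therefore at most $2^{\lambda^{1/c}-\lambda^\beta}$. This is negligible in $s$, since $\lambda^\beta\ge\log^2s$.

In Step 4, replace Lemma 3 by enumeration of the at most $2^d$ vectors $(v_1,v_2)\in K$. A pair $w\ne w'$ with this difference satisfies
$$v_1\ne0,\qquad w'=w+v_1,\qquad v_1w^2+v_1^2w+v_1^3=v_2.$$
Solving these quadratics lists all pairs in time $2^{\mathrm{polylog}(s)}$. Since $\kappa\ge s^{\delta/3}/2$, this is eventually below $2^{\kappa^\beta}$, and guessing $s$ from $\kappa$ loses only a polynomial factor. The success probability is again negligible.

Step 5 now gives $N^{\bar{\mathcal X}}(s)\le\max_{r\le s}m(r)=(2+o(1))s$. The lower bound follows from fullness. ∎

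**Proof of Proposition 6.** Given $n$ labeled points, the learner does the following for each length $r\le n$. It solves the linear system
$$\langle\varphi_r(\pi_r(x)),v\rangle=\text{label of }x\qquad(x\in\mathcal X_n\setminus A_r).$$
If the solutions form a nonempty affine space of dimension at most $d$, their span has dimension at most $d+1=D/2-1$, with parameters taken at length $r$. The learner applies Lemma 3 to this span. Its candidates are the zero description of length $r$ and the members of all listed pairs. It outputs a shortest candidate consistent with the whole sample, if there is one.

Let the target description $w$ have length $s\ge s_0$, and let $n\ge m(s)$. At length $s$, the solution space contains $e(w)$ and has dimension at most $d$ by Step 5. Since $e(0)=0$, either $w=0$ or the pair $(w,0)$ is listed. So $w$ is a candidate. By Step 5, no other description of length at most $s$ is consistent. ∎

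## F Limitations and Scope

Theorem 1 allows private randomness, but Theorem 2 requires the hierarchy's randomness to be public, because the class simulates its first few steps. We do not know whether collision resistance alone suffices against private coins. The class is built for the purpose of the theorem, and we make no claim that automata or Transformers share its behavior. The lower bound in Proposition 4 holds for infinitely many complexities rather than all large ones. Finally, we leave open whether ordinary collision resistance gives a linear rate, and whether the constant $2$ in Proposition 5 can be reduced.
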